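# Optimal honest confidence sets for linear models with stationary errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence set in a fixed-design linear model is called honest if it has its nominal coverage, at the given sample size, for all strictly stationary errors. We ask how small such a set can be when the errors happen to have a bounded spectral density. For every design and sample size, we bound the optimal radius above and below by one deterministic modulus of the design, evaluated at two nearby levels. The constants depend only on the number of regressors and on the error probabilities. We then assume that the nuisance regressors span a shift-invariant space and that the design is not concentrated at the ends of the sample. For a fixed number of regressors, we obtain an explicit necessary and sufficient condition for honest inference at the least squares rate. For a single coefficient, we find the exact order of the optimal radius and attain it with an explicit interval that uses no variance estimate.

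## 1. Introduction

Consider the regression model $Y=X\beta+\epsilon$, with strictly stationary errors that are independent of the design. Hannan [5] proved the asymptotic normality of the least squares estimator under a projective condition on the errors, for a large class of designs. Caron [2] estimated the limiting covariance under the same conditions and deduced corrected Student and Fisher tests. These tests have the right asymptotic level for each fixed error process. The level at a given sample size is not controlled, and calibration is the main practical difficulty of the method [3].

We require instead that the level hold at the actual sample size, for all errors satisfying Hannan's condition. This is the same as requiring it for all stationary errors (Proposition 2.1). The question is how much precision this costs on a given design.

The closest work is that of Preinerstorfer and Pötscher [13], who showed that autocorrelation robust tests can have size one. For Gaussian stationary errors and a class of $F$-type statistics, they determined when some finite critical value controls the size [11, 12]. That criterion does not give the order of the critical value, or say what other procedures could achieve. Harris [6] and Yuan and Shou [15] used time shifts to test independence under stationarity alone, without optimality results. The exact regression test of Lei and Bickel [10] needs exchangeable errors. The permutation tests of Romano and Tirlea [14] are valid under weak dependence only asymptotically.

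We prove three results.

1. **Arbitrary designs.** The optimal radius is governed by a noise-free quantity $\omega(\alpha)$. It is the largest effect that one periodic sequence can imitate, within Euclidean distance one, in more than a proportion $\alpha$ of its windows. The upper and lower bounds involve two nearby levels and lose no factor depending on $n$ (Theorem 3.1).

2. **The least squares rate.** Suppose that the number of regressors is fixed, that the nuisance regressors span a shift-invariant space $V$, and that the design is not concentrated at the ends of the sample. The least squares rate is attainable at all levels if and only if, for each $r$, the complex combinations of the regressors, normalized modulo $V$, stay away from the sequences $g$ such that $(g_{i+r}-\lambda g_i)_i\in V$ for some $\lambda\ne0$ (Corollary 3.2).

3. **One coefficient.** Under the same conditions on $V$ and on the ends of the sample, the optimal radius for the coefficient of a regressor $x$ has order $\sigma/L_\alpha$. Here $\sigma$ is the noise level, and $L_\alpha$ is the distance from $x$ to those sequences with $r<1/\alpha$ (Theorem 4.1).

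For instance, take an intercept and a Gaussian AR(1) process $(\xi_i)$. For the regressor $i^2+\xi_i$, simulated in [2], honesty costs only a constant. For $i+\xi_i$, it changes the rate from $n^{-3/2}$ to $n^{-1/2}$.

Section 2 fixes the framework. Section 3 contains the results on the optimal radius, and Section 4 gives the explicit interval and some examples. The proofs are in Section 5.

## 2. Honest confidence sets

### 2.1. Notations and definitions

The design $X=(x_{i,j})$ is a deterministic $n\times p$ matrix of rank $p$. A random design independent of the errors is handled by conditioning. Let $I=\{1,\dots,n\}$, let $\mathcal M$ be the column space of $X$, and let $\hat\beta$ and $\hat\epsilon$ be the least squares estimator and residuals. The Euclidean norm is $\|\cdot\|$, or $\|\cdot\|_J$ when restricted to an index set $J$.

The shift is $(Sw)_i=w_{i+1}$. The *window* of a sequence $w$ at position $s$ is $(w_{s+1},\dots,w_{s+n})$.

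The parameter of interest is $A\beta$, where $A$ is a nonzero $d\times p$ matrix. For $v=X\beta$ we write $|v|=\|A\beta\|$.

**Definition 2.1.** Let $0<\alpha<1$. A possibly randomized set $\mathcal C(Y)\subset\mathbb R^d$ is *honest at level $\alpha$* if $\mathbb P(A\beta\notin\mathcal C)\le\alpha$ for every $\beta$ and every strictly stationary process $(\epsilon_i)_{i\in\mathbb Z}$. Its radius is
$$\operatorname{rad}(\mathcal C)=\sup_{b\in\mathcal C}\|b-A\beta\|.$$

Let $\mathcal H(\sigma)$ be the class of centered strictly stationary processes with a spectral density $f\le\sigma^2/2\pi$. Their covariance matrices are bounded by $\sigma^2\mathrm{Id}$.

The *optimal radius* $R(\alpha,\delta,\sigma)\in[0,\infty]$ is the infimum of the numbers $R$ for which some honest set satisfies
$$\mathbb P(\operatorname{rad}(\mathcal C)>R)\le\delta\qquad\text{for all }\beta\text{ and all }\epsilon\in\mathcal H(\sigma).$$

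### 2.2. Hannan's condition

Write $\epsilon_i=\epsilon_0\circ\mathbb T^i$, and let $\mathcal F_i=\mathbb T^{-i}\mathcal F_0$ be a nondecreasing filtration. Put $P_0=\mathbb E(\cdot|\mathcal F_0)-\mathbb E(\cdot|\mathcal F_{-1})$. We call $\epsilon$ a *Hannan process* if $\mathcal F_{-\infty}$ is trivial, $\epsilon_0$ is centered, square integrable and $\mathcal F_\infty$-measurable, and
$$\sum_{k\in\mathbb Z}\|P_0(\epsilon_k)\|_{\mathbb L^2}<\infty.\tag{C1}$$
Such a process is ergodic, and it belongs to $\mathcal H(\sigma)$ when $\sigma$ is at least the sum in (C1).

**Proposition 2.1.** *A confidence set with coverage at least $1-\alpha$ for every $\beta$ and every Hannan process is honest at level $\alpha$.*

Our lower bounds therefore apply to every procedure that is uniformly valid in the model of [2].

## 3. The optimal radius

### 3.1. Arbitrary designs

**Definition 3.1.** Let $\mathcal M_t=\{v\in\mathcal M:|v|\ge t\}$. The modulus $\omega(\alpha)$ is the supremum of the $t\ge0$ for which some periodic real sequence has more than a proportion $\alpha$ of its windows within Euclidean distance $1$ of $\mathcal M_t$.

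The zero sequence shows that
$$|v|\le\omega(\alpha)\|v\|\qquad(v\in\mathcal M).\tag{1}$$
For a scalar parameter, $\omega(\alpha)$ is thus at least the usual standard error under unit white noise.

The set that attains the modulus rests on one quadratic form. For $|h|<n$, let $I_h=I\cap(I+h)$. Let $F_h$ be the subspace of $\mathbb R^{I_h}$ spanned by the $2p$ vectors $(x_{i,j})_{i\in I_h}$ and $(x_{i-h,j})_{i\in I_h}$. Write $\Pi_hy$ for the orthogonal projection of $y|_{I_h}$ on $F_h$, and put
$$Q(y)=\frac1n\sum_{|h|<n}\|\Pi_hy\|^2,\qquad \rho^2=\frac{5p}{\delta},\qquad K=\frac{8}{\delta\sqrt\alpha}.$$
If $Q(\hat\epsilon)\le\rho^2\sigma^2$, let $\mathcal C_\sigma$ be the closed ball with center $A\hat\beta$ and radius $K\rho\sigma\,\omega((1-\delta)\alpha)$. Otherwise let $\mathcal C_\sigma=\mathbb R^d$.

**Theorem 3.1.** *Let $0<\alpha<1$, $0<\delta<(1-\alpha)/2$ and $\sigma>0$. For every $n$, $X$ and $A$, the set $\mathcal C_\sigma$ is honest at level $\alpha$, and*
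$$\delta\,\sigma\,\omega\Big(\frac{\alpha}{1-2\delta}\Big)\ \le\ R(\alpha,\delta,\sigma)\ \le\ 21\sqrt{\frac{p}{\alpha\delta^3}}\ \sigma\,\omega\big((1-\delta)\alpha\big).\tag{2}$$
*The set $\mathcal C_\sigma$ attains the upper bound. The lower bound holds even if the radius is assessed only under independent $\mathcal N(0,\sigma^2)$ errors.*

**Remark 3.1.** Describing optimal confidence sets by a modulus goes back to Donoho [4] and Cai and Low [1], for Gaussian models with convex parameter sets. Here the nuisance parameter is an arbitrary stationary law. The difficulty is that the noise has Euclidean norm of order $\sqrt n$, while $\omega$ refers to distance one. The proof shows that along a stationary sequence the form $Q$, whose trace is at most $4p$, can replace the squared Euclidean norm.

A wrong value of $\sigma$ does not affect the coverage of $\mathcal C_\sigma$. The scale can also be taken from the data. Put $a=\alpha\delta/8$ and
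$$\varsigma_h^2=\frac{\|Y|_{I_h}-\Pi_hY\|^2}{n-|h|},\qquad |h|\le(1-a)n.$$
Fix $B\ge1$ and draw $U$ uniformly on $[0,1]$, independently of the data. If all the $\varsigma_h$ lie in one interval $(g/2,g]$ with $g\in2^{U+\mathbb Z}$, put $\hat\sigma=Bg$ and $\hat{\mathcal C}=\mathcal C_{\hat\sigma}$. Otherwise put $\hat{\mathcal C}=\mathbb R^d$.

**Corollary 3.1.** *The set $\hat{\mathcal C}$ is honest at level $\alpha$ for every $n$. Let $\epsilon$ be a nonzero Hannan process in $\mathcal H(\sigma)$, where $\sigma=B\|\epsilon_0\|_{\mathbb L^2}$. Along any sequence of designs with $p$ fixed, $\operatorname{rad}(\hat{\mathcal C})$ is at most twice the upper bound in (2), with probability at least $1-\delta-o(1)$.*

### 3.2. The least squares rate

From now on $X=(X_1,Z)$, where the $d$ columns of $X_1$ are the regressors of interest. We make two assumptions.

**(D1)** The columns of $Z$ are the restrictions to $I$ of a basis of a space $V$ of real sequences on $\mathbb Z$, with $SV=V$.

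**(D2)** For some $\tau\in(0,1/2)$ and $m=\lfloor\tau n\rfloor$, every $v\in\mathcal M$ satisfies $\|v\|_{[m+1,n-m]}\ge\tau\|v\|$.

Condition (D1) covers an intercept, polynomial trends, seasonal dummies and $V=\{0\}$. Any other regressor is placed in $X_1$. Condition (D2) holds if the first and last $m$ observations have total leverage at most $1-\tau^2$.

We use the letters $V$ and $\mathcal M$ also for the complexifications of these spaces, and we write $|y|_J=\min_{u\in V}\|y-u\|_J$. We choose $A$ so that $|v|=|v|_I$. In this norm, the classical confidence ellipsoid for the coefficients of $X_1$ has radius of order $\sigma$.

For $r\ge1$ and $\lambda\in\mathbb C\setminus\{0\}$, define
$$\mathcal E_{r,\lambda}=\{g\in\mathbb C^{\mathbb Z}:S^rg-\lambda g\in V\},$$
$$\mathfrak d_r=\inf\big\{\|v-g\|_I:\ v\in\mathcal M\text{ complex},\ |v|=1,\ \lambda\ne0,\ g\in\mathcal E_{r,\lambda}\big\}.$$
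The space $\mathcal E_{r,\lambda}$ contains $V$, so $\mathfrak d_r\le1$. It has dimension $r+\dim V$, and for fixed $\lambda$ the infimum is a smallest singular value.

**Theorem 3.2.** *Assume (D1) and (D2). There are an integer $r_0=r_0(\alpha,d)$ and positive constants $c,C,n_0$, depending only on $(\alpha,\tau,d)$, such that for $n\ge n_0$,*
$$c\max_{r<1/\alpha}\mathfrak d_r^{-1}\ \le\ \omega(\alpha)\ \le\ C\,\mathfrak d_{r_0}^{-d\cdot d!}.$$

We do not claim that the exponent is optimal when $d>1$. The next statement follows at once from Theorems 3.1 and 3.2.

**Corollary 3.2.** *Consider a sequence of designs satisfying (D1) and (D2), with $p$, $d$ and $\tau$ fixed. Then $\limsup_nR(\alpha,\delta,\sigma)<\infty$ for all $\alpha,\delta$ as in Theorem 3.1 if and only if*
$$\liminf_{n\to\infty}\mathfrak d_r>0\qquad\text{for every }r\ge1.$$
*If this fails for some $r$, then $\limsup_nR(\alpha,\delta,\sigma)=\infty$ whenever $\alpha<1/r$ and $\delta<(1-r\alpha)/2$.*

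**Remark 3.2.** Under (D1), the rank condition of [11, 12] says that $\mathcal M$ contains no element of $\mathcal E_{1,\lambda}\setminus V$ with $|\lambda|=1$. Corollary 3.2 is a quantitative counterpart for all procedures and all stationary errors. It also involves the periods $r>1$ and the values of $\lambda$ off the unit circle.

## 4. Intervals and examples

### 4.1. Intervals

Let $X=(x,Z)$ satisfy (D1) and (D2), and let the parameter be the coefficient $\beta_1$ of $x$. Put $q=\lceil1/\alpha\rceil$ and
$$L_\alpha=\inf\{\|x-g\|_I:\ g\in\mathcal E_{r,\lambda},\ r<1/\alpha,\ \lambda\neq0\}=|x|_I\min_{r<q}\mathfrak d_r.$$

For $1\le h\le m$ we work in $\mathbb R^{n-h}$, indexed by $[1,n-h]$. Let $u_h^-$ and $u_h^+$ be the residuals of $x$ and $S^hx$ after projection on $V$, scaled to unit norm. These residuals are nonzero by (D2). Put
$$z_h^\pm=u_h^-\pm u_h^+,\qquad \chi_h=\min(\|z_h^+\|,\|z_h^-\|).$$
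When $\chi_h>0$, we have four linear estimators of $\beta_1$, all unbiased under centered errors:
$$\frac{\langle z_h^\pm,Y\rangle}{\langle z_h^\pm,x\rangle},\qquad \frac{\langle z_h^\pm,S^hY\rangle}{\langle z_h^\pm,S^hx\rangle}.\tag{3}$$

Choose $1\le h_0\le m/(q-1)$ to maximize $\min_{1\le j<q}\chi_{jh_0}$, and call the maximum $\chi$. Let $\mathcal I$ be the smallest closed interval containing the estimators (3) for $h=h_0,2h_0,\dots,(q-1)h_0$. If $\chi=0$, let $\mathcal I=\mathbb R$.

**Theorem 4.1.** *Assume (D1) and (D2) with $d=1$. There are positive constants $c,C,n_0$, depending only on $(\alpha,\tau)$, such that the following holds for $n\ge n_0$.*

1. *The interval $\mathcal I$ is honest at level $\alpha$.*
2. *For all $\sigma>0$, all $\beta$ and all $\epsilon\in\mathcal H(\sigma)$, we have $\mathbb E\operatorname{rad}(\mathcal I)\le C\sigma/L_\alpha$.*
3. *Under independent $\mathcal N(0,\sigma^2)$ errors, every set $\mathcal C$ honest at level $\alpha$ satisfies $\sup_\beta\mathbb E\operatorname{rad}(\mathcal C)\ge c\sigma/L_\alpha$.*

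Honesty thus replaces the distance from $x$ to $V$, which appears in the classical standard error, by $L_\alpha$.

**Remark 4.1.** Using the range of several estimators as a confidence interval is an idea of Hartigan [7]; see also [9]. Those works rely on independence, together with symmetry or control of the median bias. Here the coverage comes from the fact that $q$ translates of the non-coverage event are disjoint.

### 4.2. Examples

If $g\in\mathcal E_{r,\lambda}$ and $r$ divides $h$, then $g$ and $S^hg$ are linearly dependent modulo $V$. Hence
$$\|x-g\|_I\ \ge\ \frac1{\sqrt2}\min_{|c_1|^2+|c_2|^2=1}|c_1S^hx+c_2x|_{[1,n-h]}.\tag{4}$$

In the table, $V$ consists of the constants and $(\xi_i)$ is a stationary Gaussian AR(1) process. Condition (D2) holds in each case for small $\tau$ and large $n$. Statements on random designs hold with probability tending to one.

| Regressor $x_i$ | Least squares rate | Optimal honest rate |
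|---|---|---|
| $\mathbf 1\{i>t_0n\}$, $0<t_0<1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $i^2+\xi_i$ | $n^{-5/2}$ | $n^{-5/2}$ |
| $i+i^\gamma$, $0<\gamma<1$ | $n^{-3/2}$ | $n^{-\gamma-1/2}$ |
| $i+\xi_i$ | $n^{-3/2}$ | $n^{-1/2}$ |
| $i$ | $n^{-3/2}$ | $\infty$ |
| $\sin i$ | $n^{-1/2}$ | $n^{-1/2}$ |
| alternating blocks of $k$ zeros and $k$ ones | $n^{-1/2}$ | $n^{-1/2}$ if $k\ge1/\alpha$, otherwise $\infty$ |

The upper bounds on $L_\alpha$ follow from $L_\alpha\le|x|_I$, from $(i)_{i\in\mathbb Z}\in\mathcal E_{1,1}$, and from $x_{i+k}=1-x_i$ in the last row.

For the lower bounds in the first four rows, apply (4) with a multiple $h$ of $q!$ such that $h/n$ tends to a small $b>0$. Three facts then suffice.

- The functions $1,\phi(t),\phi(t+b)$ are linearly independent on $[0,1-b]$ when $\phi$ is the step function or $t^2$. In the second row, $\|\xi\|_I=O(\sqrt n)$ is negligible.
- The functions $1,t,t^\gamma,(t+b)^\gamma$ are linearly independent.
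- After projecting out a deterministic space of bounded dimension, the Gram matrix of $(\xi,S^h\xi)$, divided by $n-h$, tends in probability to $\operatorname{Var}(\xi_0)\,\mathrm{Id}$.

For the last two rows, take $h=r$ in (4). The sequences $1,x,S^rx$ have a nonsingular limiting Gram matrix, because $r\notin\pi\mathbb Z$ in one case and $r<k$ in the other.

The second model simulated in [2] is
$$Y_i=\beta_0+\beta_1(\log i+\sin i+\xi_i)+\beta_2i+\epsilon_i.$$
Taking $V$ to be the affine sequences, the third fact shows that $\beta_1$ has honest rate $n^{-1/2}$. For the pair $(\beta_1,\beta_2)$ tested there, $\mathfrak d_1=0$ and the optimal radius is infinite.

## 5. Proofs

### 5.1. Proposition 2.1

Fix a stationary process $\epsilon$ and an integer $N>n$. Let $(\xi_j,B_j,B_j')_{j\in\mathbb Z}$ be i.i.d. with independent components. The vector $\xi_j$ is a copy of $(\epsilon_1,\dots,\epsilon_N)$ with its coordinates clipped to $[-N,N]$. The variables $B_j$ and $B_j'$ are Bernoulli with parameters $N^{-1/2}$ and $N^{-1}$.

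Put $\zeta_i=\xi_j(i-j)$, where $j$ is the largest index in $[i-N,i-1]$ with $B_j=1$. If there is no such index, put $\zeta_i=0$. Then
$$\epsilon_i'=\zeta_i-NB_i'\,\mathbb E\zeta_0$$
is a bounded centered function of the variables with indices in $[i-N,i]$. It is therefore a Hannan process.

With probability tending to one as $N\to\infty$, the same $j$ serves for all $i\in I$, and $B_1'=\dots=B_n'=0$. Conditionally on this event, $(\epsilon_i')_{i\in I}$ has the law of the clipped vector $(\epsilon_i)_{i\in I}$, by stationarity. Its law thus converges in total variation to that of $(\epsilon_i)_{i\in I}$, and the coverage inequality passes to the limit. ∎

### 5.2. Theorem 3.1 and Corollary 3.1

**Lower bound.** Let $t<\omega(\alpha/(1-2\delta))$, and take a periodic sequence as in Definition 3.1. Shift it uniformly over one period to get a stationary process $w$. Let $\xi$ be an independent standard Gaussian white noise.

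Apply the honesty of $\mathcal C$ to $\beta=0$ and $\epsilon=\delta\sigma w+\sigma\xi$. The windows within distance $1$ of $\mathcal M_t$ have total probability greater than $\alpha/(1-2\delta)$. One of them, say $w^*$, must therefore satisfy
$$\mathbb P\big(0\in\mathcal C(\delta\sigma w^*+\sigma\xi)\big)>2\delta.$$
Choose $v\in\mathcal M_t$ with $\|w^*-v\|\le1$. The laws $\mathcal N(\delta\sigma w^*,\sigma^2\mathrm{Id})$ and $\mathcal N(\delta\sigma v,\sigma^2\mathrm{Id})$ are within $\delta/2$ in total variation. For $Y=\delta\sigma v+\sigma\xi$, this gives
$$\mathbb P(\operatorname{rad}(\mathcal C)\ge\delta\sigma t)\ \ge\ \mathbb P(0\in\mathcal C)\ >\ \delta.\tag{5}$$

**Honesty.** We treat $\mathcal C_\sigma$ and $\hat{\mathcal C}$ together. In the first case put $\hat\sigma=\sigma$, and in the second condition on $U$. Write $\omega=\omega((1-\delta)\alpha)$, which we may assume finite. Recall that $a=\alpha\delta/8$.

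The non-coverage event depends only on $\epsilon$. Suppose that its probability exceeds $\alpha$ for some stationary process. Then, for some $t>\omega$, the event
$$\hat\sigma\text{ is defined},\qquad Q(\hat\epsilon)\le\rho^2\hat\sigma^2,\qquad |\epsilon-\hat\epsilon|\ge K\rho\hat\sigma t\tag{6}$$
has probability greater than $\alpha$. We shall construct a periodic sequence that contradicts $t>\omega$.

Let $E_0$ be the stationary random set of positions $s$ at which the window of $\epsilon$ satisfies (6). For $s\in E_0$, let $\sigma_s$ be the value of $\hat\sigma$ on that window. Let $v_s\in\mathcal M$ and $e_s$ be its fitted values and residuals, both divided by $\rho\sigma_s$. Thus $|v_s|\ge Kt$ and $Q(e_s)\le1$.

*Step 1: equal scales.* Let $s,s'\in E_0$ with $|s-s'|\le(1-a)n$. The statistic $\varsigma_{s'-s}$ of the first window equals the statistic $\varsigma_{s-s'}$ of the second. Hence $\sigma_s=\sigma_{s'}$.

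Delete $s$ from $E_0$ if some $k\in E_0$ satisfies $s<k<s+n$ and $\sigma_k\ne\sigma_s$. Call the remaining set $E$. Overlapping windows of $E$ have equal scales.

Suppose that $s\le s'\le s+(1-a)n$ are both deleted, and let $k$ be a witness for $s$. Then $k>s'$ and $\sigma_k\ne\sigma_{s'}$, so $k-s'>(1-a)n$. Since $k-s\le n-1$, we get $s'-s<an-1$. Any $\lfloor(1-a)n\rfloor+1$ consecutive integers therefore contain at most $an$ deleted positions. By stationarity,
$$\pi_0:=\mathbb P(0\in E)>\alpha-2a.$$

*Step 2: overlapping fits are close.* Suppose that $0,s\in E$ and $|s|<n$. On $I_s$ we have
$$v_s(\cdot-s)-v_0=e_0-e_s(\cdot-s).$$
The left side belongs to $F_s$, and translation by $s$ identifies $F_{-s}$ with $F_s$. Projecting on $F_s$ gives
$$\|v_s(\cdot-s)-v_0\|_{I_s}\le\|\Pi_se_0\|+\|\Pi_{-s}e_s\|.\tag{7}$$

*Step 3: gluing.* Let $N_i$ be the number of $s\in E$ with $i\in I+s$. Define a stationary process by
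$$w_i=\frac1{N_i}\sum_{s\in E,\ i\in I+s}v_s(i-s),$$
with $w_i=0$ if $N_i=0$.

Call $i$ *thin* if $N_i\le an$, and call $s\in E$ *bad* if $I+s$ contains a thin point. The sets $I+s$, for $0\le s<n$, all contain $n$. If such an $s$ is bad, then $I+s$ contains either the last thin point $\le n$ or the first thin point $\ge n$. Each of these two points lies in at most $an$ windows of $E$. By stationarity, $\mathbb P(0\text{ is bad})\le2a$.

Let $G$ be the event that $0$ belongs to $E$ and is not bad. On $G$, Jensen's inequality and (7) give
$$\|w-v_0\|_I^2\le\frac2{an}\sum_{s\in E,\ |s|<n}\big(\|\Pi_se_0\|^2+\|\Pi_{-s}e_s\|^2\big).$$
By stationarity,
$$\mathbb E\big(\mathbf 1_{s\in E}\|\Pi_{-s}e_s\|^2\big)=\mathbb E\big(\mathbf 1_{0\in E}\|\Pi_{-s}e_0\|^2\big).$$
Since $Q(e_0)\le1$ when $0\in E$, we obtain $\mathbb E(\mathbf 1_G\|w-v_0\|_I^2)\le4\pi_0/a$. As $4/(aK^2)=\delta/2$, Markov's inequality yields
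$$\mathbb P\big(0\in E,\ \|w-v_0\|_I\le K\big)\ \ge\ \pi_0(1-\delta/2)-2a\ >\ \alpha(1-\delta/2)-4a\ =\ (1-\delta)\alpha.$$

So a window of $w/K$ lies within distance $1$ of $\mathcal M_t$ with probability greater than $(1-\delta)\alpha$. For large $N$, some realization has more than $(1-\delta)\alpha(N+n)$ such windows among the positions $0,\dots,N-1$. Repeating its first $N+n$ values periodically shows that $t\le\omega$, a contradiction.

**Radius.** Let $\epsilon\in\mathcal H(\sigma)$. The covariance matrix of $\hat\epsilon$ is at most $\sigma^2\mathrm{Id}$, and each $\Pi_h$ has rank at most $2p$. Hence
$$\mathbb E\big(Q(\hat\epsilon)+\|\epsilon-\hat\epsilon\|^2\big)\le5p\sigma^2.$$
With probability at least $1-\delta$, both terms are at most $\rho^2\sigma^2$. By (1), we then have $\operatorname{rad}(\mathcal C_\sigma)\le(K+1)\rho\sigma\omega$. Since $9\sqrt5<21$, this proves (2).

**Estimated scale.** Let $\epsilon$ be a Hannan process. We first show that the variables $\langle u,\epsilon\rangle^2$, over all finitely supported unit vectors $u$, are uniformly integrable. With $D_k=P_0(\epsilon_k)$,
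$$\langle u,\epsilon\rangle=\sum_k\sum_ju_{j+k}\,D_k\circ\mathbb T^j.$$
Replace each $D_k$ by a bounded variable $D_k'$ in the range of $P_0$, with only finitely many of them nonzero. The $\mathbb L^2$ error is at most $\sum_k\|D_k-D_k'\|_{\mathbb L^2}$, which can be made arbitrarily small by (C1). The new sums are bounded in $\mathbb L^4$, uniformly in $u$, by Burkholder's inequality. Uniform integrability follows.

Consequently $\max_h\|\Pi_h\epsilon\|^2=o_{\mathbb P}(n)$. The ergodic theorem, applied from both ends of the sample, now gives
$$\max_{|h|\le(1-a)n}|\varsigma_h^2-\mathbb E\epsilon_0^2|\longrightarrow0\quad\text{in probability}.$$
Almost surely, $\|\epsilon_0\|_{\mathbb L^2}$ does not belong to $2^{U+\mathbb Z}$. So, with probability tending to one, $\hat\sigma$ is defined and lies in $[\sigma,2\sigma]$. The bound on the radius above then gives the corollary. ∎

### 5.3. Almost invariant subspaces

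In this subsection (D1) and (D2) hold, and $C$ denotes constants depending only on $\tau$ and $d$.

Let $\mathcal K$ be the complex quotient space $\mathcal M/V$. It has dimension $d$ and the Hilbert norm $|\cdot|$. Write $|y|_h=|y|_{[1,n-h]}$. Conditions (D1) and (D2) give
$$\tau|v|\le|v|_h\le|v|,\qquad \tau|v|\le|S^hv|_h\le|v|\qquad(v\in\mathcal K,\ 0\le h\le m).\tag{8}$$

Let $W\neq\{0\}$ be a subspace of $\mathcal K$. For $v\in W$, let $T_hv\in W$ be the orthogonal projection of $S^hv$ on $W$ with respect to $|\cdot|_h$. Then $T_h$ is linear and $\|T_h\|\le1/\tau$. Put
$$\Delta_W(h)=\sup_{v\in W,\ |v|=1}|S^hv-T_hv|_h.$$
For $h+h'\le m$, the triangle inequality gives
$$|S^{h+h'}v-T_hT_{h'}v|_{h+h'}\le\big(\Delta_W(h')+\tau^{-1}\Delta_W(h)\big)|v|.\tag{9}$$
It follows that
$$\Delta_W(h+h')\le\Delta_W(h')+\tau^{-1}\Delta_W(h),\qquad \Delta_W(jh)\le j\tau^{-1}\Delta_W(h)\quad(jh\le m).\tag{10}$$
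Projecting (9) on $W$ also gives
$$\|T_{h+h'}-T_hT_{h'}\|\le C\big(\Delta_W(h)+\Delta_W(h')\big).\tag{11}$$

**Lemma 5.1.** *Consider a family of operators on a complex Hilbert space of dimension $k\ge1$. Suppose that their norms are at most $b$ and that their commutators have norm at most $b\eta$, where $0<\eta\le1$. Then some unit vector $v$ satisfies $\operatorname{dist}(Tv,\mathbb Cv)\le C_{b,k}\,\eta^{1/k!}$ for every $T$ in the family.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. Put $\theta=\eta^{1/k}$. If every operator is within $\theta$ of a scalar, any unit vector will do.

Otherwise, subtracting an eigenvalue from one of the operators gives an operator $N$ with singular values $0=s_1\le\dots\le s_k$ and $s_k>\theta$. Let $j<k$ be the largest index with $s_j\le\theta s_{j+1}$. Then $s_{j+1}\ge\theta^{k-1}$. Let $W'$ be spanned by the first $j$ right singular vectors of $N$.

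For a unit vector $v\in W'$ and $T$ in the family, $\|NTv\|\le bs_j+b\eta$. Therefore
$$\operatorname{dist}(Tv,W')\le\frac{bs_j+b\eta}{s_{j+1}}\le2b\theta.$$
The compressions of the operators to $W'$ thus have commutators of norm $O(\theta)$. The induction hypothesis gives a unit vector with error $O(\theta^{1/j!}+\theta)=O(\eta^{1/k!})$. ∎

**Lemma 5.2.** *Let $m\ge4r$ and $\eta>0$. If $\Delta_W(h)\le\eta$ for every multiple $h\le m$ of $r$, then $\mathfrak d_r\le C\eta^{1/d!}$.*

*Proof.* Put $\theta=\eta^{1/d!}$. Since $\mathfrak d_r\le1$, we may assume that $\theta$ is small. Put $N=\lfloor m/(2r)\rfloor$, so that $n/r\le8N/\tau$.

*Step 1: an approximate eigenvector.* By (11), Lemma 5.1 applies to the operators $T_{jr}$, $0\le j\le N$. We obtain $v\in\mathcal M$ with $|v|=1$, and scalars $\lambda_j$ with $\lambda_0=1$, such that
$$|S^{jr}v-\lambda_jv|_{jr}\le C\theta\qquad(0\le j\le N).$$
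By (8), $\tau/2\le|\lambda_j|\le2/\tau$. Composing two shifts as in (9) gives $|\lambda_{j+k}-\lambda_j\lambda_k|\le C\theta$ for $j+k\le N$.

*Step 2: the scalars are almost powers.* This is a version of Hyers' stability argument [8]. Let $c(j,k)$ be the principal logarithm of $\lambda_{j+k}/(\lambda_j\lambda_k)$. Then $|c(j,k)|\le\theta'$, where $\theta'=C\theta$. The identity
$$c(j,k)+c(j+k,1)=c(k,1)+c(j,k+1)$$
holds modulo $2\pi\mathrm i$. It holds exactly because all its terms are small.

Let $\ell_0=0$, let $\ell_1$ be a logarithm of $\lambda_1$, and put $\ell_{j+1}=\ell_j+\ell_1+c(j,1)$. Then $e^{\ell_j}=\lambda_j$. By induction on $k$, the identity gives $\ell_{j+k}-\ell_j-\ell_k=c(j,k)$.

Put $\mu_j=\ell_j-j\ell_N/N$ and $\mu=\max_j|\mu_j|$. For $j\le N/2$ we have $2|\mu_j|\le\mu+\theta'$. For $j>N/2$ we have $|\mu_j|\le|\mu_{N-j}|+\theta'$, because $\mu_N=0$. Hence $\mu\le3\theta'$.

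With $\lambda=e^{\ell_N/N}$ and $\Lambda=\lambda^{-1}S^r$, we conclude that
$$|\Lambda^jv-v|_{jr}\le C\theta\quad(0\le j\le N),\qquad |\lambda|^{\pm j}\le C\quad(0\le j\le n/r).\tag{12}$$

*Step 3: an exact solution.* Define $\bar v=N^{-1}\sum_{j=0}^{N-1}\Lambda^jv$ on $[1,n-(N-1)r]$. By (12), on $[1,n-Nr]$,
$$(\Lambda-1)\bar v=N^{-1}(\Lambda^Nv-v)=u+N^{-1}e,\qquad u\in V,\quad\|e\|\le C\theta.$$
Extend $e$ by zero and put $y=N^{-1}\sum_{1\le j\le n/r}\Lambda^{-j}e$. Then $\|y\|\le C\theta$, and $(\Lambda-1)y=N^{-1}e$ on $[1,n-Nr]$. Thus $\bar v-y$ solves the recurrence $(\Lambda-1)g=u$ there, and it extends to an element of $\mathcal E_{r,\lambda}$.

By (12) we also have $|\bar v-v|_{Nr}\le C\theta$. After adding an element of $V$, we get $g\in\mathcal E_{r,\lambda}$ such that $z=v-g$ satisfies $\|z\|_{[1,n-Nr]}\le C\theta$.

It remains to control the last $Nr$ coordinates. Since $\Lambda^Ng-g\in V$, we have $\Lambda^Nz-z=u'+e$ on $[1,n-Nr]$ for some $u'\in V$. The left side has norm at most $C\theta$ on $[1,n-2Nr]$, which contains $[1,n-m]$. By (D2), $\|u'\|_I\le C\theta$. Therefore $\|\Lambda^Nz\|_{[1,n-Nr]}\le C\theta$, and so $\|v-g\|_I\le C\theta$. ∎

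### 5.4. Theorem 3.2

Constants may now depend on $\alpha$ as well.

**Upper bound.** Let $t<\omega(\alpha)$. Since $\mathfrak d_{r_0}\le1$, we may assume that $t\ge6^d$. Put $\eta=6t^{-1/d}\le1$.

Take a periodic sequence as in Definition 3.1. After a translation, there is a set $E\subset\{0,\dots,m\}$ with $\#E\ge\alpha(m+1)$ such that each window at $s\in E$ is within distance $1$ of some $v_s\in\mathcal M_t$. Consequently,
$$|S^hv_s-v_{s+h}|_h\le2\qquad(s,\,s+h\in E,\ h\ge0).\tag{13}$$

Define $a_d=\alpha$ and, going downwards, $M_k=\lceil3/a_k\rceil$ and $a_{k-1}=M_k^{-2}$. Put $b_k=(5/\eta)^{d-k}$. Call $k\in\{0,\dots,d\}$ *feasible* if there are a $k$-dimensional subspace $W\subset\mathcal K$ and a set $E'\subset E$ such that
$$\#E'\ge a_k(m+1),\qquad \operatorname{dist}(v_s,W)\le b_k\quad(s\in E').$$
The value $d$ is feasible. The value $0$ is not, because $b_0<t$. Take the smallest feasible $k$, with its $W$ and $E'$.

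Call $h\in\{1,\dots,m\}$ *popular* if $\#(E'\cap(E'-h))\ge a_{k-1}(m+1)$. We claim that $\Delta_W(h)\le\eta$ for every popular $h$.

Let $p_s$ be the projection of $v_s$ on $W$. For $s\in E'\cap(E'-h)$, (13) gives
$$|S^hp_s-T_hp_s|_h\le|S^hp_s-p_{s+h}|_h\le2+2b_k\le4b_k.$$
Suppose that $\Delta_W(h)>\eta$. Let $u\in W$ be a unit right singular vector for the largest singular value of the map $v\mapsto S^hv-T_hv$. Then $|\langle p_s,u\rangle|\le4b_k/\eta$. All these $v_s$ are therefore within $5b_k/\eta=b_{k-1}$ of $W\cap u^\perp$. This makes $k-1$ feasible, a contradiction, and the claim is proved.

We now use the counting argument of Poincaré recurrence. Let $h=M_k!\,j\le m$ with $j\ge1$. The $M_k$ sets $E'+lj$, for $0\le l<M_k$, lie in $\{0,\dots,2m\}$, and their sizes add up to at least $3(m+1)$. By Bonferroni's inequality, two of them share at least $(m+1)/M_k^2$ points. So $lj$ is popular for some $1\le l<M_k$, and (10) gives $\Delta_W(h)\le C\eta$.

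Take $r_0=M_1!$, which is a multiple of $M_k!$. Lemma 5.2 gives $\mathfrak d_{r_0}\le Ct^{-1/(d\cdot d!)}$. Letting $t$ increase to $\omega(\alpha)$ proves the upper bound.

**Lower bound.** Fix $r<1/\alpha$. By (1), $\omega(\alpha)\ge1$, so we may assume that $\mathfrak d_r<\tau/2$. Let $\mathfrak d_r<\eta\le\tau/2$. Choose a complex $v\in\mathcal M$ and $g\in\mathcal E_{r,\lambda}$ with $|v|=1$ and $\|v-g\|_I\le\eta$.

Let $J=[m+1,n-m]$. Then $|g|_J\ge\tau/2$ and $|g|_I\le2$. For $jr\le m$, we have $|g|_{J\pm jr}=|\lambda|^{\pm j}|g|_J$, so $|\lambda|^{\pm j}\le4/\tau$. Taking $j=\lfloor m/r\rfloor$ gives $|\lambda|^{\pm n/r}\le C$ for $n\ge n_0$.

Choose an integer $M$ and a number $\zeta\in(0,1/2)$, depending only on $\alpha$, such that
$$\frac{(1-2\zeta)M}{(M+1)r}>\alpha.$$
Let $w$ be the sequence of period $(M+1)n$ that equals $\operatorname{Re}(e^{\mathrm i\varphi}g)$ on $[1,(M+1)n]$. For $0\le jr\le Mn$, its window at $jr$ is within $|\lambda|^j\eta\le C\eta$ of a real element of $\operatorname{Re}(e^{\mathrm i\varphi}\lambda^jv)+V$.

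The quantity $|\operatorname{Re}(e^{\mathrm i\varphi}v)|^2$ is a nonnegative quadratic form of trace one in $(\cos\varphi,\sin\varphi)$. It is therefore at least $\frac12\cos^2(\varphi-\varphi_0)$ for some $\varphi_0$. For a uniform phase $\varphi$ and each $j$, it follows that
$$\mathbb P\big(|\operatorname{Re}(e^{\mathrm i\varphi}\lambda^jv)|<\zeta|\lambda|^j\big)\le2\zeta.$$
So for some $\varphi$, more than a proportion $\alpha$ of the windows of $w$ are within $C\eta$ of $\mathcal M_{c}$, for a constant $c>0$. Rescaling $w$ gives $\omega(\alpha)\ge c/(C\eta)$. Let $\eta$ decrease to $\mathfrak d_r$. ∎

### 5.5. Theorem 4.1

By rescaling, we may assume that $|x|_I=1$.

**Honesty.** We may assume that $\chi>0$. The denominators in (3) are
$$\langle z_h^\pm,x\rangle=\tfrac12|x|_h\|z_h^\pm\|^2,\qquad \langle z_h^\pm,S^hx\rangle=\pm\tfrac12|S^hx|_h\|z_h^\pm\|^2.\tag{14}$$
The vectors $z_h^\pm$ are orthogonal to $V$. The errors of the estimators (3) are therefore obtained by replacing $Y$ with $\epsilon$.

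Let $\mathcal B$ be the set of error sequences for which $\beta_1\notin\mathcal I$. On $\mathcal B$, all the estimation errors have the same strict sign. Put $\psi_h(y)=\langle z_h^+,y\rangle\langle z_h^-,y\rangle$. By (14), $\epsilon\in\mathcal B$ implies
$$\psi_h(\epsilon)>0\quad\text{and}\quad\psi_h(S^h\epsilon)<0,\qquad h=h_0,2h_0,\dots,(q-1)h_0.$$
For these $h$, the sequences $\epsilon$ and $S^h\epsilon$ cannot both belong to $\mathcal B$. The $q$ events $\{S^{jh_0}\epsilon\in\mathcal B\}$, $0\le j<q$, are thus disjoint. They have the same probability, which is consequently at most $1/q\le\alpha$.

**Upper bound.** By (8) and (14), each of the $4(q-1)$ estimators has variance at most $4\sigma^2/(\tau\chi)^2$ under $\mathcal H(\sigma)$. Hence
$$\mathbb E\operatorname{rad}(\mathcal I)\le\frac{4\sqrt q\,\sigma}{\tau\chi}.$$
It remains to show that $L_\alpha\le C\chi$.

Take $W=\mathcal K$, and note that $\Delta_W(h)\le\chi_h$. By the definition of $\chi$, for each $1\le h\le m/(q-1)$ there is a $j\in\{1,\dots,q-1\}$ with $\Delta_W(jh)\le\chi$. The case $h=1$ gives an integer $r<q$ with $\Delta_W(r)\le\chi$. By (10), we also have $\Delta_W\le C\chi$ at every multiple of $q!$ up to $m$.

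Every multiple of $r$ is a multiple of $q!$ plus fewer than $q!$ copies of $r$. By (10) again, $\Delta_W\le C\chi$ at every multiple of $r$ up to $m$. Lemma 5.2, with $d=1$ and any $\eta>C\chi$, now gives $L_\alpha\le\mathfrak d_r\le C'\chi$.

**Lower bound.** Since $(q-1)\alpha<1$, we can choose $\delta>0$, depending only on $\alpha$, such that $\alpha'=\alpha/(1-2\delta)<1/(q-1)$. Theorem 3.2 gives $\omega(\alpha')\ge c/L_\alpha$. By (5), every honest set satisfies
$$\sup_\beta\mathbb E\operatorname{rad}(\mathcal C)\ \ge\ \delta^2\sigma\,\omega(\alpha')\ \ge\ c\,\delta^2\sigma/L_\alpha.\qquad∎$$
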